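\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{On the convergence of fictitious play in concave games:\\ an exact criterion via reaction curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about fictitious play (FP) is how much of its behavior can be read from the geometry of best responses. We answer it for two-player games in which each player chooses a number from an interval and has a strictly concave payoff. These games are the many-action counterpart of $3\times3$ games without an internal indifferent point. Let $f$ be the composition of the two reaction curves. We prove that FP converges in every concave game with these curves if and only if there are no actions $a,b$ with $f(b)<a<b<f(a)$. In particular, convergence of Cournot's adjustment process implies convergence of FP, whatever the number of equilibria. We also prove that FP converges, however unstable Cournot's process is, whenever each player has either strategic complements or strategic substitutes. The results concern the original discrete-time process and need no genericity assumption. Both convergence results have versions for nondegenerate finite games of any size.
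\end{abstract}

\section{Introduction}

Fictitious play (FP), introduced by Brown \cite{brown}, is the basic model of how repeated play can lead to a Nash equilibrium (NE). In every period, each player chooses a best response to the empirical distribution of the opponent's past actions. A game has the fictitious play property (FPP) if these distributions always approach the set of NEs. Known classes with FPP include zero-sum games \cite{robinson}, potential games \cite{ms96}, nondegenerate $2\times n$ games \cite{berger05}, dominance solvable games \cite{mr}, and nondegenerate finite games with strategic complementarities and diminishing returns \cite{krishna,berger08}. On the other side, Shapley \cite{shapley} found a $3\times3$ game in which FP cycles, and Biggar and Papadimitriou \cite{bp} recently gave a general test for the stability of such cycles.

Wu, Mu and Yang \cite{wmy} proposed to look for further classes in the geometry of best responses. They consider $3\times3$ games without an internal indifferent point (IIP), where no belief makes a player indifferent among all three actions. The best response regions then lie side by side, and the process can be drawn in a square with a prescribed direction of motion in each cell. They use this picture to argue convergence in continuous time, and they ask for extensions to more actions. Behind this lies a general question: \emph{when does such a planar picture force FP to converge?}

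A game without IIP has the same best responses as a game whose payoffs are strictly concave in the player's own action (Lemma~\ref{lem:iip}). We therefore study the question in two-player concave games with actions in an interval, a class which contains many models of duopoly and of public good provision. The planar picture is then the familiar diagram of two reaction curves.

There are two difficulties. First, the picture is not a planar dynamical system. The state of FP is a pair of probability distributions. The reaction curves determine the direction in which each action moves, but the speeds depend on the whole history. A convergence proof must work for all the speeds that can arise, and a counterexample must produce the required speeds from fixed payoffs. Second, the curves are only continuous. They may have a continuum of equilibria or of neutral cycles, so linearization is not available.

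We obtain three groups of results. The first and main one is an exact criterion. The reaction curves force FP to converge if and only if they admit no \emph{cycling rectangle}, that is, no cycle of four moves in which each mover goes toward the best response and stops short of it (Theorem~\ref{thm:main}). The second shows that a standard assumption on payoffs restores convergence when rectangles are present: it suffices that each marginal payoff be monotone in the opponent's action (Theorem~\ref{thm:mono}). The essential new case is the one where one player has strategic complements and the other has strategic substitutes. The third carries both convergence results to finite games of arbitrary size (Theorem~\ref{thm:finite}).

The closest earlier results are the following. Moulin \cite{moulin} showed that a two-player concave game with scalar actions is dominance solvable exactly when Cournot's process has a globally stable equilibrium, and FP then converges by \cite{mr}. This requires a unique NE. Krishna \cite{krishna} and Berger \cite{berger08} allow several NEs in finite games, but need reactions that slope in the same direction, or an ordinal potential. Corch\'on and Mas-Colell \cite{cmc} and, in full generality, Ghosh \cite{ghosh} proved convergence of the planar system in which both actions move toward the reaction curves with constant adjustment speeds. That system describes players who respond to the \emph{mean} of past actions. Ghosh also observes that varying the speeds from outside can destroy convergence. Theorem~\ref{thm:main} shows that FP can generate such variation by itself, and says exactly for which curves.

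We use neither the planar equation nor the convergence theorem of \cite{wmy}. A central projection preserves the direction of each player's motion but in general changes the two speeds differently, so we retain only the directions. Among our tools, Lemma~\ref{lem:directed} is a form of the improvement principle of Monderer and Sela \cite{msela}, and the passage to limit paths follows stochastic approximation \cite{bhs}. The trapping intervals are in the spirit of Coppel \cite{coppel}. The proof of Theorem~\ref{thm:mono} combines the Lyapunov function for zero-sum games \cite{harris,hs} with a reweighting of marginal payoffs of the kind studied by Morris and Ui \cite{mu}.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} states and proves the two main theorems. Section~\ref{sec:further} compares them with earlier criteria and treats finite games, and Section~\ref{sec:conc} concludes.

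\section{Preliminary}\label{sec:pre}

\subsection{Games and Nash Equilibrium}

Player A chooses $s\in[0,1]$ and Player B chooses $t\in[0,1]$. Their payoffs $u_A(s,t)$ and $u_B(s,t)$ are continuous.

\begin{definition}
The game is \emph{concave} if the marginal payoffs $g=\partial u_A/\partial s$ and $h=\partial u_B/\partial t$ exist and are continuous on $[0,1]^2$, $g$ is strictly decreasing in $s$, and $h$ is strictly decreasing in $t$.
\end{definition}

In a concave game every belief has a unique best response, so every NE is pure. The \emph{reaction curves} $r_A(t)$ and $r_B(s)$ are the best responses to pure actions. They are continuous, and every pair of continuous maps $[0,1]\to[0,1]$ occurs: take $g=r_A(t)-s$ and $h=r_B(s)-t$. We write
\[
f=r_A\circ r_B .
\]
The NEs are the points $(s,r_B(s))$ with $f(s)=s$. \emph{Cournot's process}, in which the players alternately respond to the last action, is the iteration of $f$.

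Player A has \emph{strategic complements} if $g$ is nondecreasing in $t$, and \emph{strategic substitutes} if $g$ is nonincreasing in $t$. The same terms apply to Player B, with $h$ and $s$.

\subsection{Fictitious Play}

An FP sequence starts from an arbitrary profile $(s_1,t_1)$ and continues by
\[
s_{n+1}=\arg\max_s\sum_{m=1}^n u_A(s,t_m),\qquad
t_{n+1}=\arg\max_t\sum_{m=1}^n u_B(s_m,t).
\]
The derivatives of these objectives are the strictly decreasing functions
\[
G_n(s)=\sum_{m=1}^n g(s,t_m),\qquad H_n(t)=\sum_{m=1}^n h(s_m,t).
\]
The \emph{beliefs} at time $n$ are the empirical distributions of $s_1,\dots,s_n$ and of $t_1,\dots,t_n$. The game has FPP if, for every initial profile, every weak limit point of the beliefs is an NE. Convergence of $(s_n,t_n)$ to an NE implies convergence of the beliefs to it.

\subsection{Finite Games and Indifferent Points}

For a $p\times q$ bimatrix game $(A,B)$ with $p,q\ge2$, the marginal payoffs are
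\[
g_k(j)=A_{k+1,j}-A_{k,j}\quad(1\le k<p),\qquad
h_l(i)=B_{i,l+1}-B_{i,l}\quad(1\le l<q).
\]
The game has \emph{diminishing returns} if $g_k(j)$ is strictly decreasing in $k$ and $h_l(i)$ is strictly decreasing in $l$. Such a game is \emph{nondegenerate} if no marginal payoff is zero. Equivalently, every pure action has a unique best response, again denoted by $r_A$ or $r_B$. FP is defined as above, with ties broken arbitrarily.

The next lemma, proved in Appendix~\ref{app:iip}, connects our setting with that of \cite{wmy}.

\begin{lemma}\label{lem:iip}
Consider a $3\times3$ game without IIP in which every action is a best response to some belief. After the actions are relabeled, it has the same best response correspondences as a game with diminishing returns.
\end{lemma}

\section{Main Results and Methods}\label{sec:main}

\subsection{Cycling Rectangles and Main Results}

The following definition and lemma apply to continuous reaction curves on any compact action intervals.

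\begin{definition}
A \emph{cycling rectangle} consists of actions $a,b$ of Player A and $c,d$ of Player B such that both sequences
\[
r_A(c),\ a,\ b,\ r_A(d)\qquad\text{and}\qquad r_B(b),\ c,\ d,\ r_B(a)
\]
are strictly monotone.
\end{definition}

Along the cycle $(b,c)\to(a,c)\to(a,d)\to(b,d)\to(b,c)$, each mover then approaches the best response without reaching it. The existence of a cycling rectangle is unaffected by exchanging the players or by reversing the order of either action interval. We use these symmetries freely.

\begin{lemma}\label{lem:pair}
A cycling rectangle exists if and only if $f(b)<a<b<f(a)$ for some $a,b$.
\end{lemma}

\begin{proof}
Given such $a,b$, choose $c$ and $d$ strictly between $r_B(b)$ and $r_B(a)$, with $c$ close to the former and $d$ close to the latter. This gives a cycling rectangle. Conversely, take a cycling rectangle, labeled so that $a<b$. The intermediate value theorem gives $a<a'<b'<b$ with $r_B(a')=d$ and $r_B(b')=c$. Then $f(b')<a'<b'<f(a')$.
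\end{proof}

\begin{theorem}\label{thm:main}
Let $r_A,r_B:[0,1]\to[0,1]$ be continuous. All concave games with these reaction curves have FPP if and only if there is no cycling rectangle. More precisely:
\begin{enumerate}
\item If there is no cycling rectangle, then in every concave game with these curves, every FP sequence converges to a single NE.
\item If there is a cycling rectangle, then some concave game with these curves has a nonempty open set of initial profiles from which the beliefs do not approach the set of NEs. The failure persists in all concave games whose marginal payoffs are uniformly close to those of this game.
\end{enumerate}
\end{theorem}

When a rectangle exists, any proof of convergence must therefore use more than the reaction curves. Monotonicity of marginal payoffs is enough.

\begin{theorem}\label{thm:mono}
Suppose that each player of a concave game has either strategic complements or strategic substitutes. Then every FP sequence converges to a single NE.
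\end{theorem}

We first describe the planar motion of FP. The two assertions of Theorem~\ref{thm:main} are then proved in Parts I and II, and Theorem~\ref{thm:mono} in Part III.

\subsection{Projection to the Plane}\label{sec:proj}

We project a pair of beliefs to the pair of best responses, so that the image of FP is the sequence $(s_n,t_n)$ itself. It is convenient to remove corner solutions first. Let $\pi:\mathbb R\to[0,1]$ be the nearest point map, and put
\[
\hat g(s,t)=g(\pi s,\pi t)-(s-\pi s),\qquad
\hat h(s,t)=h(\pi s,\pi t)-(t-\pi t).
\]
On a sufficiently large compact interval $S$, these are the marginal payoffs of a concave game in which every best response is a zero of the expected marginal payoff. By induction, $\pi$ maps its FP sequence from $(s_1,t_1)$ to the original one. It also maps NEs to NEs. Strategic complements and substitutes are preserved by the extension.

The extension creates no cycling rectangle. Indeed, its composed reaction map satisfies $\hat f=\hat f\circ\pi$ and $\pi\circ\hat f=f\circ\pi$. If $\hat f(b)<a<b<\hat f(a)$, then $\pi a\ne\pi b$, so $a\le\pi a<\pi b\le b$. The same strict inequalities therefore hold for $\pi a,\pi b$, and for nearby points of $(0,1)$. At such points they hold for $f$ as well.

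In the rest of this subsection and in Parts I and III, we work in the extended game and drop the hats. Thus
\begin{equation}\label{eq:foc}
G_n(s_{n+1})=H_n(t_{n+1})=0,\qquad g(r_A(t),t)=h(s,r_B(s))=0 .
\end{equation}

Call a sequence $(s_n,t_n)$ \emph{directed} if, for every $n\ge2$, the action $s_{n+1}$ lies weakly between $s_n$ and $r_A(t_n)$, and $t_{n+1}$ lies weakly between $t_n$ and $r_B(s_n)$.

\begin{lemma}\label{lem:directed}
Every FP sequence is directed. If $I$ is a compact interval with $f(I)\subseteq I$, then a directed sequence that lies in $I\times r_B(I)$ at some time $n\ge2$ stays there.
\end{lemma}

\begin{proof}
The zero of $G_n=G_{n-1}+g(\cdot,t_n)$ lies between the zeros of its two decreasing summands, and likewise for $H_n$. For the second claim, $r_B(I)$ is an interval that $r_A$ maps into $I$.
\end{proof}

Let $\Omega$ be the set of limit points of a given FP sequence.

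\begin{lemma}\label{lem:path}
For every $z\in\Omega$ there is a continuous \emph{limit path} $(\sigma,\tau):(0,\infty)\to\Omega$, equal to $z$ at time $1$, such that the functions
\[
\mathcal G_\theta(s)=\int_0^\theta g(s,\tau(\xi))\,d\xi,\qquad
\mathcal H_\theta(t)=\int_0^\theta h(\sigma(\xi),t)\,d\xi
\]
satisfy $\mathcal G_\theta(\sigma(\theta))=\mathcal H_\theta(\tau(\theta))=0$ for all $\theta>0$. Moreover:
\begin{enumerate}
\item If $r_A(\tau)\le\sigma$ on a time interval, then $\sigma$ is nonincreasing there. If $r_A(\tau)<\sigma$ on the interval, then $\sigma$ is strictly decreasing there.
\item It is impossible that $r_A(\tau(\xi))<\sigma(1)$ for all $\xi\in(0,1]$.
\end{enumerate}
The same statements hold with the order reversed and with the players exchanged.
\end{lemma}

\begin{proof}
Let $C=\max|g|$. For small $\delta>0$, compactness gives
\[
\mu(\delta):=\min\{g(s,t)-g(s',t):s'-s\ge\delta\}>0 .
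\]
If $n\le n'$, then \eqref{eq:foc} gives $|G_n(s_{n'+1})|\le C(n'-n)$. On the other hand, $|s_{n'+1}-s_{n+1}|\ge\delta$ implies $|G_n(s_{n'+1})|\ge n\mu(\delta)$. Hence
\begin{equation}\label{eq:equi}
|s_{n'+1}-s_{n+1}|<\delta\qquad\text{whenever }1\le n'/n<1+\mu(\delta)/C,
\end{equation}
and similarly for $t$. Choose $n_k\to\infty$ with $(s_{n_k},t_{n_k})\to z$. By \eqref{eq:equi} and the Arzel\`a--Ascoli argument, a subsequence of the paths $\theta\mapsto(s_{\lceil\theta n_k\rceil},t_{\lceil\theta n_k\rceil})$ converges locally uniformly on $(0,\infty)$ to a continuous path in $\Omega$. Dividing \eqref{eq:foc} by $n_k$ and using dominated convergence gives the two equations.

For (1), take $\theta_1<\theta_2$ in the interval, and let $\theta$ be the last maximum point of $\sigma$ on $[\theta_1,\theta_2]$. Then
\[
0=\mathcal G_{\theta_1}(\sigma(\theta))+\int_{\theta_1}^{\theta}g(\sigma(\theta),\tau(\xi))\,d\xi .
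\]
The first term is nonpositive because $\sigma(\theta)\ge\sigma(\theta_1)$. The integrand is nonpositive because $\sigma(\theta)\ge\sigma(\xi)\ge r_A(\tau(\xi))$. So both terms vanish, and $\sigma(\theta_1)=\sigma(\theta)\ge\sigma(\theta_2)$. In the strict case the integrand is negative, which forces $\theta=\theta_1$ and $\sigma(\theta_2)<\sigma(\theta_1)$. Finally, the situation in (2) would give $\mathcal G_1(\sigma(1))<0$.
\end{proof}

\subsection{Proof of Main Results, Part I: Curves without a Cycling Rectangle}

The absence of rectangles produces many invariant boxes. Write $s^+=\limsup s_n$ and $t^+=\limsup t_n$.

\begin{lemma}\label{lem:trap}
Consider continuous reaction curves on compact intervals, with no cycling rectangle. Let $(s_n,t_n)$ be directed, and let $n\ge2$.
\begin{enumerate}
\item If $r_A(t_n)\le s_n\le w$ and $r_B(w)=t_n$, then $s_m\le w$ for all $m\ge n$.
\item If $r_A(t_n)<s_n$ and $r_B(s_n)<t_n$, then $r_B<t_n$ on $[s_n,s^+)$ and $r_A<s_n$ on $[t_n,t^+)$.
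\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $v$ be the supremum of $\{x\le w:f(x)>w\}$, or the smallest action if this set is empty. Since $f(w)=r_A(t_n)\le w$, continuity gives $f\le w$ on $[v,w]$.

Suppose that $f(x)<v$ for some $x\in[v,w]$. Then $v$ is not the smallest action, so there are points $y<v$, arbitrarily close to $v$, with $f(y)>w$. For such a point, $f(x)<y<x<f(y)$, contrary to Lemma~\ref{lem:pair}. Thus $f$ maps $[v,w]$ into itself. We have $v\le f(w)\le s_n\le w$ and $t_n=r_B(w)$, so Lemma~\ref{lem:directed} applies.

(2) If the first assertion failed, the intermediate value theorem would give $w\in[s_n,s^+)$ with $r_B(w)=t_n$. By (1) we would have $s^+\le w$, a contradiction. The second assertion is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
\emph{Step 1: at every point of $\Omega$, some player is at a best response.}
Otherwise, after reversing orders if necessary, there is $(s,t)\in\Omega$ with
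\begin{equation}\label{eq:sw}
r_A(t)<s,\qquad r_B(s)<t .
\end{equation}
Take a limit path through this point. Both coordinates are strictly decreasing near time $1$. Slightly later, the path is therefore at a point $(s',t')\in\Omega$ which still satisfies \eqref{eq:sw} and has $s'<s$ and $t'<t$. Applying Lemma~\ref{lem:trap}(2) along a subsequence converging to $(s',t')$, we obtain
\[
r_B\le t'\ \text{ on }[s',s^+],\qquad r_A\le s'\ \text{ on }[t',t^+].
\]
In particular, every point of the box $R=[s,s^+]\times[t,t^+]$ satisfies \eqref{eq:sw}.

Follow the path backward from time $1$. Near any time at which it lies in $R$, both coordinates increase in backward time. They cannot exceed $s^+$ and $t^+$, because the path lies in $\Omega$. Since $R$ is closed, the path lies in $R$ throughout $(0,1]$. Then $r_A(\tau(\xi))\le s'<\sigma(1)$ for all $\xi\le1$, contrary to Lemma~\ref{lem:path}(2).

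\emph{Step 2: every point of $\Omega$ is an NE.}
Otherwise, by symmetry, there is $(s,t)\in\Omega$ with $r_A(t)<s$. Take a limit path through it, and let $(\theta_0,1]$ be the maximal interval of this form on which $r_A(\tau)<\sigma$. By Step 1, $r_B(\sigma)=\tau$ on this interval. Lemma~\ref{lem:path}(1) shows that $\tau$ is constant there and that $\sigma$ is decreasing. Hence $\sigma-r_A(\tau)\ge s-r_A(t)>0$ on the interval, and maximality forces $\theta_0=0$. This again contradicts Lemma~\ref{lem:path}(2).

\emph{Step 3: $\Omega$ is a single point.}
Let $s^-=\liminf s_n$, and suppose that $s^-<s^+$. By \eqref{eq:equi}, $s_{n+1}-s_n\to0$, so every $x\in[s^-,s^+]$ is a limit point of $(s_n)$. By Step 2, $(x,r_B(x))\in\Omega$ and $f(x)=x$. Thus $r_B$ is injective, and hence strictly monotone, on $[s^-,s^+]$.

Take a compact interval $I\subset(s^-,s^+)$ of positive length. The box $I\times r_B(I)$ contains a point of $\Omega$ in its interior. The sequence therefore enters the box, and by Lemma~\ref{lem:directed} it stays there. This contradicts the definition of $s^+$. So $s_n$ converges, and Step 2 determines the limit of $t_n$.
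\end{proof}

\subsection{Proof of Main Results, Part II: Curves with a Cycling Rectangle}

We construct payoffs under which play goes around the rectangle, with one player moving while the other waits. On the way, the mover stays for a long time at an intermediate action. This action reinforces the waiting player's current choice with a very large marginal payoff, so the next move takes much longer. As in Shapley's example, the phases grow geometrically.

\paragraph{The game.}
By symmetry, assume that
\[
r_A(c)<a<b<r_A(d),\qquad r_B(b)<c<d<r_B(a).
\]
Choose $a<a'<b'<b$ and $c<c'<d'<d$ with
\[
r_A(c')=a,\quad r_A(d')=b,\quad r_B(a')=d,\quad r_B(b')=c .
\]
We call $a,b,c,d$ \emph{corners} and $a',b',c',d'$ \emph{stops}. Take $\eta>0$ so small that the closed $3\eta$-neighborhoods of each player's four marked actions are disjoint subsets of $(0,1)$. We also require $r_A\le a$, $r_A\ge b$, $r_B\ge d$ and $r_B\le c$ on these neighborhoods of $c$, $d$, $a$ and $b$, respectively. Next take $0<\rho\le\eta$ so small that, within distance $2\rho$ of each stop, the opponent's reaction differs by at most $\eta$ from its value at the stop.

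For a corner $z$, let $Z_z=[z-2\eta,z+2\eta]$. For a stop $z$, let $Z_z=[z-\rho,z+\rho]$. Let $\beta_z$ be a continuous function with values in $[0,1]$ which equals $1$ on the zone $Z_z$. It vanishes at distance at least $3\eta$ from $z$ if $z$ is a corner, and at distance at least $2\rho$ if $z$ is a stop. Choose continuous monotone functions $P_A,Q_A$ with
\[
P_A=\begin{cases}2&\text{on }[0,a'-\rho],\\ 1&\text{on }[a'+\rho,b-2\eta],\\ 0&\text{on }[b,1],\end{cases}
\qquad
Q_A=\begin{cases}0&\text{on }[0,a],\\ 1&\text{on }[a+2\eta,b'-\rho],\\ 2&\text{on }[b'+\rho,1].\end{cases}
\]
Define $P_B,Q_B$ in the same way, with $c,c',d',d$ in place of $a,a',b',b$. Put $\ell(x)=\max\{-1,\min\{1,x/\eta\}\}$, $K=500$ and $\varepsilon=10^{-4}$, and define
\begin{align*}
g_0(s,t)&=\beta_d(t)P_A(s)-\beta_c(t)Q_A(s)+K\big(\beta_{c'}(t)+\beta_{d'}(t)\big)\,\ell(r_A(t)-s),\\
h_0(s,t)&=\beta_a(s)P_B(t)-\beta_b(s)Q_B(t)+K\big(\beta_{a'}(s)+\beta_{b'}(s)\big)\,\ell(r_B(s)-t).
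\end{align*}
Each term of $g_0$ is nonincreasing in $s$ and vanishes at $s=r_A(t)$, and likewise for $h_0$. Therefore
\[
g_0+\tfrac{\varepsilon}{2}(r_A(t)-s)\qquad\text{and}\qquad h_0+\tfrac{\varepsilon}{2}(r_B(s)-t)
\]
are the marginal payoffs of a concave game with reaction curves exactly $r_A,r_B$. Theorem~\ref{thm:main}(2) now follows from the next proposition.

\begin{proposition}\label{prop:cycle}
Consider a concave game with $|g-g_0|\le\varepsilon$ and $|h-h_0|\le\varepsilon$. If $(s_1,t_1)\in Z_{b'}\times Z_{d'}$, then the beliefs have a limit point that is not an NE.
\end{proposition}

\begin{proof}
Let $I=[a+2\eta,b-2\eta]$. We have $|g_0|,|h_0|\le K$, and
\begin{align}
g_0(s,t)&=\beta_d(t)P_A(s)-\beta_c(t)Q_A(s)+K\beta_{d'}(t)-K\beta_{c'}(t)\qquad(s\in I),\label{eq:inner}\\
h_0(s,c+2\eta)&=2\beta_a(s)-\beta_b(s)+K\beta_{a'}(s)-K\beta_{b'}(s).\label{eq:push}
\end{align}
By \eqref{eq:inner}, for each $t$ the function $g(\cdot,t)$ varies by at most $1+2\varepsilon<2$ on $I$.

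Also, $g_0(b+2\eta,t)\le0\le g_0(a-2\eta,t)$ for all $t$, and these two values are $-K$ and $K$ when $t$ lies in a stop zone. Summing over periods gives the following fact, and its counterpart for the other player.
\begin{itemize}
\item[(C)] If B has spent at least a fraction $\varepsilon/K$ of the first $m$ periods in stop zones, then $s_{m+1}\in[a-2\eta,b+2\eta]$.
\end{itemize}

\emph{The induction.}
We construct times $1=n_0<n_1<\cdots$ with $n_{k+1}\le600\,n_k$. Phase $k$ consists of the periods $n_k+1,\dots,n_{k+1}$. The phases follow the sides of the cycle $(b,c)\to(a,c)\to(a,d)\to(b,d)\to(b,c)$. In phase $k$, the mover spends at least $n_{k+1}/3$ periods in a stop zone.

The hypothesis at the start of a phase $(b,c)\to(a,c)$, with $n=n_k$, is
\begin{equation}\label{eq:hyp}
M:=G_n(b-2\eta)\ge100\,n,\qquad H_n(c+2\eta)<0 .
\end{equation}
It holds at $n=1$ by \eqref{eq:inner} and \eqref{eq:push}. The change of variables $(s,t)\mapsto(1-t,s)$, with the players exchanged, preserves the form of the construction and turns the next phase into a phase of this type. It therefore suffices to treat one such phase and to show that its endpoint $n'=n_{k+1}$ satisfies
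\begin{equation}\label{eq:goal}
-H_{n'}(c+2\eta)\ge100\,n',\qquad G_{n'}(a+2\eta)<0 .
\end{equation}

Set $N=\lceil1.05M\rceil$ and $n'=n+N$. Since $100n\le M\le501n$, we have
\[
N\le1.06M,\qquad n'\le1.07M\le600\,n .
\]
If $k\ge2$, each player was the mover in one of the two previous phases, and so has already spent at least $n_{k-1}/3$ periods in stop zones. If $k\le1$, each player spent the first period in a stop zone. In both cases the count is at least $n'/(3\cdot600^2)$, which exceeds $(\varepsilon/K)n'$. Hence (C) applies to both players at all times $m\in[n,n']$.

\emph{One phase.}
We show by induction on $j=0,\dots,N$ that $H_{n+j}(c+2\eta)<0$. Together with (C), this inequality implies $t_{n+j+1}\in Z_c$.

On $I$ we have $M\le G_n\le M+2n\le1.02M$. If $t_{n+1},\dots,t_{n+j}\in Z_c$, then \eqref{eq:inner} and $\varepsilon j<0.01M$ give
\begin{equation}\label{eq:track}
0.99M-jQ_A(s)<G_{n+j}(s)<1.03M-jQ_A(s)\qquad(s\in I).
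\end{equation}
Evaluate \eqref{eq:track} at $b-2\eta$, $b'+\rho$ and $b'-\rho$, where $Q_A$ equals $2$, $2$ and $1$. With (C), this locates $s_{n+j+1}$. Then \eqref{eq:push} bounds the next increment $h(s_{n+j+1},c+2\eta)$ of $H(c+2\eta)$:
\[
\begin{array}{llll}
\text{range of }j&\text{location of }s_{n+j+1}&\text{increment}&\text{number of such }j\\ \hline
0\le j\le0.49M&\text{in }Z_b&\le-1+\varepsilon&\ge0.49M\\
0.49M<j<0.52M&\text{above }b'-\rho&\le\varepsilon&\le0.04M\\
0.52M\le j\le0.99M&\text{in }Z_{b'}&\le-K+\varepsilon&\ge0.46M\\
0.99M<j<N&\text{anywhere}&\le K+\varepsilon&\le0.07M
\end{array}
\]
The counts use $M\ge100$. The first row outweighs the second, and the third outweighs the fourth. All partial sums of the increments are thus negative, which completes the induction on $j$.

Summing the increments gives
\[
H_{n'}(c+2\eta)\le-(0.46-0.07)KM+\varepsilon N\le-190M\le-100\,n' .
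\]
Moreover, \eqref{eq:track} with $j=N$ gives $G_{n'}(a+2\eta)<0$. This proves \eqref{eq:goal}. The mover has spent at least $0.46M\ge n'/3$ periods in $Z_{b'}$, as required.

At the end of every phase of this type, the empirical distribution of A's actions gives mass at least $1/3$ to each of the disjoint closed sets $Z_b$ and $Z_{b'}$. The same holds for any weak limit along these times. Since every NE is pure, the proposition follows.
\end{proof}

\subsection{Proof of Main Results, Part III: Monotone Marginal Payoffs}

If the two marginal payoffs are monotone in opposite directions, we compare the game with a zero-sum game. The comparison replaces each player's own action, inside the marginal payoff, by its equilibrium value. Concavity gives the resulting error a favorable sign. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
If both players have complements, or both have substitutes, then $f$ is nondecreasing and Theorem~\ref{thm:main} applies. By symmetry, it remains to treat the case where $g$ is nondecreasing in $t$ and $h$ is nonincreasing in $s$.

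Work in the extended game of Section~\ref{sec:proj}. A fixed point of $f$ gives an NE $(s^*,t^*)$. The functions
\[
\phi(t)=g(s^*,t),\qquad \psi(s)=-h(s,t^*)
\]
are continuous and nondecreasing, with $\phi(t^*)=\psi(s^*)=0$. Take any limit path and define the nonnegative Stieltjes integrals
\begin{align*}
V_A(\theta)&=\int_{s\ge s^*}\mathcal G_\theta(s)_+\,d\psi(s)+\int_{s\le s^*}\mathcal G_\theta(s)_-\,d\psi(s),\\
V_B(\theta)&=\int_{t\ge t^*}\mathcal H_\theta(t)_+\,d\phi(t)+\int_{t\le t^*}\mathcal H_\theta(t)_-\,d\phi(t).
\end{align*}
For fixed $s$, the function $\theta\mapsto\mathcal G_\theta(s)$ is Lipschitz, vanishes at $0$, and has the sign of $\sigma(\theta)-s$. Hence
\[
\mathcal G_\theta(s)_+=\int_0^\theta\mathbf 1_{\{\sigma(\xi)>s\}}\,g(s,\tau(\xi))\,d\xi,\qquad
\mathcal G_\theta(s)_-=-\int_0^\theta\mathbf 1_{\{\sigma(\xi)<s\}}\,g(s,\tau(\xi))\,d\xi .
\]
By concavity, $g(s,\cdot)\le\phi$ for $s\ge s^*$, and $g(s,\cdot)\ge\phi$ for $s\le s^*$. Fubini's theorem now yields
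\[
V_A(\theta)\le\int_0^\theta\big(\psi(\sigma)_+-\psi(\sigma)_-\big)\phi(\tau)\,d\xi=\int_0^\theta\psi(\sigma)\phi(\tau)\,d\xi .
\]
The same calculation for Player B, with $h(\cdot,t^*)=-\psi$, gives
\[
V_B(\theta)\le-\int_0^\theta\psi(\sigma)\phi(\tau)\,d\xi .
\]
Adding these inequalities shows that $V_A=V_B=0$.

If $\psi(\sigma(\theta))\ne0$, then $d\psi$ gives positive mass to the open interval between $s^*$ and $\sigma(\theta)$. The integrand of $V_A(\theta)$ is positive on that interval, which is impossible. So $\psi(\sigma)\equiv0$. It follows that $\mathcal H_\theta(t^*)=0$ for every $\theta$, that is, $\tau\equiv t^*$. In the same way $\sigma\equiv s^*$. Every point of $\Omega$ lies on a limit path, so $\Omega=\{(s^*,t^*)\}$.
\end{proof}

\section{Further Discussion}\label{sec:further}

\subsection{Comparison}

Theorem~\ref{thm:main} gives a direct relation between Cournot's process and Brown's.

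\begin{corollary}
If Cournot's process converges from every initial action in a concave game, then every FP sequence converges to an NE.
\end{corollary}

\begin{proof}
It suffices to show that a cycling rectangle gives $f$ a point of period two. The argument is classical \cite{coppel}. If $f(b)<a<b<f(a)$, choose $x\in(a,b)$ with $f(x)=b$, so that $f^2(x)<x<f(x)$. Let $v$ be the largest fixed point of $f^2$ in $[0,x]$. On $(v,x]$ we have $f^2(y)<y$. Thus $f$ has no fixed point there, and $f(y)>y$ there. If $f(v)=v$, then any $y$ slightly above $v$ has $f(y)\in(y,x)$, which gives $f^2(y)>y$. Therefore $f(v)\ne v$.
\end{proof}

The two criteria differ only in borderline cases. By Coppel's theorem \cite{coppel}, all orbits of a continuous self-map of a compact interval converge if and only if it has no point of period two. Suppose that $f$ is $C^1$ and has a two-cycle $0<a<b<1$ with $f'(a)f'(b)\ne1$. Then $(x,y)\mapsto(f(x)-y,\,x-f(y))$ is a local diffeomorphism at $(a,b)$. It takes nearby values with both coordinates positive, so a cycling rectangle exists.

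\begin{example}
Let $r_B(s)=s$, and let $r_A$ interpolate linearly between $(0,0.2)$, $(0.4,0.1)$, $(0.6,0.9)$ and $(1,0.8)$. There are three NEs and $r_A$ is not monotone, so neither dominance solvability nor strategic complementarity holds. A cycling rectangle requires a difference quotient of $f$ below $-1$, and there is none. Every concave game with these curves has FPP.
\end{example}

\begin{example}
For $\alpha,\gamma>0$, let
\[
r_A(t)=\pi\big(\tfrac12+\alpha(t-\tfrac12)\big),\qquad r_B(s)=\pi\big(\tfrac12-\gamma(s-\tfrac12)\big).
\]
The NE is unique. All concave games with these curves have FPP exactly when $\alpha\gamma\le1$. This includes the case $\alpha\gamma=1$, where Cournot's process cycles. If $\alpha\gamma>1$, FP still converges whenever the marginal payoffs are monotone in the opponent's action, but it cycles for other payoffs with the same curves. Thus monotone reaction curves cannot replace monotone marginal payoffs in Theorem~\ref{thm:mono}.
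\end{example}

\subsection{Finite Games of Any Size}

For a nondegenerate finite game with diminishing returns, define a \emph{discrete rectangle} by actions $a\ne b$ and $c\ne d$ for which $r_A(c),a,b,r_A(d)$ and $r_B(b),c,d,r_B(a)$ are both weakly monotone.

\begin{theorem}\label{thm:finite}
Consider a nondegenerate $p\times q$ game with diminishing returns. Under any tie-breaking, the beliefs of FP converge to a single NE in each of the following cases:
\begin{enumerate}
\item the game has no discrete rectangle;
\item each player has either strategic complements or strategic substitutes.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. A discrete rectangle is in particular a strict improvement cycle of length four. Case (1) therefore covers all nondegenerate games with diminishing returns that have no $2\times2$ subgame of matching pennies type. This includes the games with diminishing returns and ordinal complementarities or an ordinal potential treated by Berger \cite{berger08}. Case (2) permits such subgames, and it permits the unique NE to be mixed.

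Berger showed that the ordinal form of complementarity suffices in Krishna's theorem. No such weakening is possible when the players' reactions have opposite directions.

\begin{example}
Let $K=500$ and $\varepsilon=10^{-4}$. Define a $4\times4$ game by its marginal payoffs
\[
\big(g_k(j)-(2-k)\varepsilon\big)_{k,j}=
\begin{pmatrix}-1&-K&K&2\\-1&-K&K&1\\-2&-K&K&1\end{pmatrix},
\qquad h_l(i)=g_l(5-i).
\]
It has diminishing returns, so no belief has three best responses. Its reactions $r_A=(1,1,4,4)$ and $r_B=(4,4,1,1)$ are monotone. In its unique NE, both players mix equally between actions $2$ and $3$.

The phase estimates of Proposition~\ref{prop:cycle} apply to FP started at $(3,3)$. The four actions take the place of the four zones, and (C) is not needed. The sums of $g_1,g_2,g_3$ take the place of $G_n$ on the three gaps between zones. Since the sign inequalities in that proof are strict, tie-breaking plays no role. Action $4$ of Player A has frequency at least $1/3$ infinitely often, so the game does not have FPP.
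\end{example}

\section{Conclusions}\label{sec:conc}

For two-player concave games with scalar actions, we have determined exactly when the planar geometry of best responses guarantees convergence of FP. The only obstruction is a cycling rectangle. When one is present, the outcome depends on the sizes of the marginal payoffs: some payoffs make FP cycle robustly, while monotone marginal payoffs always make it converge.

Two questions remain. For finite games, Theorem~\ref{thm:finite} gives only sufficient conditions. An exact criterion must take the number of intermediate actions into account, since matching pennies has a discrete rectangle and also has FPP. For three or more players, the trapping argument of Part I is no longer available, and we do not know which cycles replace the rectangle.

\appendix

\section{Proof of Lemma~\ref{lem:iip}}\label{app:iip}

The best response regions $Z_1,Z_2,Z_3$ of Player A are nonempty closed convex sets. They cover the opponent's simplex and have no common point. Three closed convex sets with a convex union have a common point if they meet pairwise \cite{klee}. We may therefore label the actions so that $Z_1\cap Z_3=\emptyset$.

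No belief $y$ satisfies $g_1\cdot y\le0\le g_2\cdot y$. Such a belief would lie in $Z_1\cup Z_3$, say in $Z_1$. On the segment from $y$ to a point of $Z_3$, action $3$ is at least as good as action $2$. The segment would then be covered by the disjoint closed sets $Z_1$ and $Z_3$ and would meet both, which is impossible.

Thus the compact convex set of all pairs $(g_1\cdot y,g_2\cdot y)$ misses the closed quadrant $\{v_1\le0\le v_2\}$. Strict separation gives $\lambda_1,\lambda_2\ge0$ with $\lambda_1g_1(j)>\lambda_2g_2(j)$ for every $j$. After a small perturbation both multipliers are positive. The marginal payoffs $\lambda_1g_1,\lambda_2g_2$ then have diminishing returns. Outside the excluded quadrant, the best responses depend only on the signs of $g_1\cdot y$ and $g_2\cdot y$, so they are unchanged. Player B is treated in the same way. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

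Write $G_n(k)=\sum_{m\le n}g_k(t_m)$ and $H_n(l)=\sum_{m\le n}h_l(s_m)$.

\subsection*{Case (1)}

Let $n\ge2$. If $s_{n+1}>s_n$ and $k=s_{n+1}-1$, then $G_{n-1}(k)\le0\le G_n(k)$. By nondegeneracy $g_k(t_n)>0$, so $r_A(t_n)\ge s_{n+1}$. With the symmetric statements, this shows that FP is directed. The differences $G_n(k)-G_n(k+1)$ grow at least linearly in $n$, while the increments of $G_n$ are bounded. The same holds for $H_n$. Hence each action eventually changes by at most one per period. Also, a profile that is not an NE cannot be repeated forever.

Extend $r_A$ and $r_B$ to real intervals, making them constant within distance $1/3$ of each integer and affine in between. We claim that the extensions have no cycling rectangle. Suppose, by symmetry, that $r_A(c)<a<b<r_A(d)$ and $r_B(b)<c<d<r_B(a)$. The extensions are monotone between consecutive integers. So we can round the four actions up or down to integers $\bar a,\bar b,\bar c,\bar d$ with
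\[
r_A(\bar c)\le r_A(c),\quad r_A(\bar d)\ge r_A(d),\quad r_B(\bar b)\le r_B(b),\quad r_B(\bar a)\ge r_B(a).
\]
By integrality, $r_A(\bar c)\le\bar a$, $r_A(\bar d)\ge\bar b$, $r_B(\bar b)\le\bar c$ and $r_B(\bar a)\ge\bar d$. Since $r_B(\bar a)>r_B(\bar b)$, we have $\bar a\ne\bar b$. If $\bar a>\bar b$, then $\bar b<a<b<\bar a=\bar b+1$ and $r_B$ is nondecreasing on $[\bar b,\bar a]$, contrary to $r_B(a)>r_B(b)$. So $\bar a<\bar b$, and similarly $\bar c<\bar d$. This is a discrete rectangle, which proves the claim. Lemma~\ref{lem:trap} therefore applies.

Let $(s,t)$ be a profile played infinitely often. If it is an NE, a directed sequence stays there, and we are done.

Suppose that exactly one player is at a best response, say $r_B(s)=t$ and $r_A(t)<s$. At some late time, play moves to $(s-1,t)$. Lemma~\ref{lem:trap}(1) with $w=s-1/3$ shows that $s$ is never played again, a contradiction.

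It remains to treat, by symmetry, the case $r_A(t)<s$ and $r_B(s)<t$. By Lemma~\ref{lem:trap}(2) and the constancy of the extensions near integers,
\[
r_B<t\ \text{ on }[s,s^+],\qquad r_A<s\ \text{ on }[t,t^+].
\]
In the box $R=[s,s^+]\times[t,t^+]$, neither action can increase and there is no NE. So play leaves and enters $R$ infinitely often. Consider a late entering step from $(s',t')\notin R$, say with $s'<s$. Then $s'=s-1$ and $r_A(t')\ge s$. This forces $t'<t$, and hence $t'=t-1$ and $r_B(s-1)\ge t$. Thus every late entering step is $(s-1,t-1)\to(s,t)$, and $(s,t)$ is the only profile of $R$ played at late times.

It follows that every late occurrence of $(s,t)$ is preceded by $(s,t)$ or by $(s-1,t-1)$. The profile $(s-1,t-1)$ is played infinitely often and satisfies the reversed inequalities. By the same argument, it too is preceded at late times only by these two profiles. Going backward from arbitrarily late visits, we see that eventually no other profile is played.

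From then on, a positive value of $G_n(s-1)$ is followed by the increment $g_{s-1}(t)<0$, and a negative value by the increment $g_{s-1}(t-1)>0$. So $G_n(s-1)$ is bounded, and likewise $H_n(t-1)$. Every limit $(x,y)$ of the beliefs is therefore supported on $\{s-1,s\}\times\{t-1,t\}$ and satisfies $g_{s-1}\cdot y=h_{t-1}\cdot x=0$. These conditions determine a unique profile, which is an NE by diminishing returns.

\subsection*{Case (2)}

If the two reactions are monotone in the same direction, there is no discrete rectangle and case (1) applies. So let every $g_k$ be nondecreasing and every $h_l$ nonincreasing. Any belief has one best response or two adjacent ones. By nondegeneracy, an NE is therefore either pure or supported on two adjacent actions of each player. Fix an NE, and define nondecreasing vectors $\phi,\psi$ as follows.
\begin{itemize}
\item If the support is $\{k^*,k^*+1\}\times\{l^*,l^*+1\}$, let $\phi=g_{k^*}$ and $\psi=-h_{l^*}$. Then $\psi(k^*)<0<\psi(k^*+1)$ and $\phi(l^*)<0<\phi(l^*+1)$.
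\item If the NE is a pure profile $(i^*,j^*)$, choose $\phi$ with $\phi(j^*)=0$, $g_k>\phi$ for $k<i^*$, and $g_k<\phi$ for $k\ge i^*$. For $1<i^*<p$, a proper convex combination of $g_{i^*-1}$ and $g_{i^*}$ does this. At an end action, subtract from the one adjacent marginal payoff its value at $j^*$. Construct $-\psi$ from $h$ in the same way.
\end{itemize}
Put $w_k=\psi(k+1)_+-\psi(k)_+$ and $w'_k=\psi(k)_--\psi(k+1)_-$. These weights are nonnegative. In both cases, $w_k>0$ implies $g_k\le\phi$, and $w'_k>0$ implies $g_k\ge\phi$. In the pure case these inequalities are strict in every coordinate.

Take a limit point of the beliefs along times $n_\nu$. Consider the vectors of action counts at time $\lfloor\theta n_\nu\rfloor$, divided by $n_\nu$. Along a subsequence they converge locally uniformly to Lipschitz paths $X(\theta),Y(\theta)$ starting at zero, and $(X(1),Y(1))$ is the given limit point. Almost everywhere, $\dot X$ is a probability vector supported on best responses to $Y$, because an action that is not a best response is unused at nearby times. The same holds for $\dot Y$.

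The derivative of $g_k\cdot Y$ vanishes almost everywhere on its zero set. Hence
\[
(g_k\cdot Y(\theta))_+=\int_0^\theta\Big(\sum_{i>k}\dot X_i\Big)\,g_k\cdot\dot Y\,d\xi,\qquad
(g_k\cdot Y(\theta))_-=-\int_0^\theta\Big(\sum_{i\le k}\dot X_i\Big)\,g_k\cdot\dot Y\,d\xi .
\]
Since $\psi(1)\le0\le\psi(p)$, the weights telescope, and we obtain
\[
V_A:=\sum_k\big[w_k(g_k\cdot Y)_++w'_k(g_k\cdot Y)_-\big]\le\int_0^\theta(\psi\cdot\dot X)(\phi\cdot\dot Y)\,d\xi .
\]
The corresponding quantity $V_B$ is bounded by the negative of this integral. So $V_A=V_B=0$, and both bounds are equalities.

In the mixed case, $w_{k^*}$ and $w'_{k^*}$ are positive, so $g_{k^*}\cdot Y\equiv0$. Similarly $h_{l^*}\cdot X\equiv0$. By diminishing returns, only actions in the support of the NE are best responses for $\theta>0$. Thus $X$ and $Y$ are supported there, and the two equations identify $(X(1),Y(1))$ with the NE.

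In the pure case, equality in the bound forces $w_k\sum_{i>k}\dot X_i=w'_k\sum_{i\le k}\dot X_i=0$ almost everywhere, for every $k$. Hence $\psi\cdot X\equiv0$. For $\theta>0$ this gives $h_l\cdot X>0$ when $l<j^*$, and $h_l\cdot X<0$ when $l\ge j^*$. So $j^*$ is B's only best response, and $Y(1)$ is concentrated on $j^*$. In the same way $X(1)$ is concentrated on $i^*$. \qed

\end{document}
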